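\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Zhat}{\widehat{\mathbb{Z}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dim}{\mathrm{Dim}}
\newcommand{\hgt}{\mathrm{ht}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pp}{\mathbf{p}}

\title{Finite-State Relative Dimension across Common Differences:\\
a Wall-type theorem for most prime progressions, and its limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nandakumar, Pulari and Akhil S (2023) proved that each subsequence of a
normal sequence along an arithmetic progression (A.P.) is normal relative
to the others with the same common difference. We study how much of this
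survives when the differences vary.

For every sequence $X$, oracle $Y$ and $\delta>0$, we show that the
subsequence $n\mapsto X[pn+a]$, with $p$ prime, has finite-state strong
dimension greater than $\dim_{FS}(X)-\delta$ relative to $Y$, with two
exceptions: a set of primes with convergent reciprocal sum, and the
residues $a$ given by finitely many rational numbers. Examples show that
both exceptions are needed, and that the statement fails for composite
differences and for dimension in place of strong dimension.

We also classify the families of progressions that can all reproduce one
normal sequence, in the sense that the sequence and each subsequence have
strong dimension zero relative to each other. Either the progressions
intersect pairwise and almost every profinite integer lies in only
finitely many of them, or they are dilations of $\Z$ about a common
rational point.
\end{abstract}

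\section{Introduction}

The finite-state dimension $\dim_{FS}(X)$ of Dai, Lathrop, Lutz and
Mayordomo \cite{DLLM} is the lower asymptotic information rate of a
sequence $X$ as seen by finite automata. The strong dimension
$\Dim_{FS}(X)$ is the upper rate. The normal sequences are those of
dimension $1$ \cite{BHV}. Wall \cite{Wall} proved that every A.P.
subsequence $A_{d,a}=X[a]X[a+d]X[a+2d]\cdots$ of a normal sequence is
normal. Nandakumar, Pulari and Akhil S \cite{NPS} defined both dimensions
relative to an oracle, and showed that $A_{d,a}$ remains normal relative
to all the $A_{d,c}$ with $c\not\equiv a \pmod d$ together. For arbitrary
$X$ they bound this relative dimension below by $1-d(1-\dim_{FS}(X))$.

Their theorem compares subsequences with one common difference. Some such
restriction is known to be necessary. Becher, Carton and Heiber
\cite{BCH} constructed a normal sequence with $X[2n]=X[n]$. Aistleitner,
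Becher and Carton \cite{ABC} obtained $X[pn]=X[n]$ for any finite set of
primes. Random completely multiplicative functions are normal
\cite{Fish,Najnudel}, and for these $X[n]$ determines $X[pn]$ for every
prime $p$. These examples might suggest that nothing can be said across
different common differences.

We show that they owe their behaviour to the special residues that they
use. Fix any $X$, any oracle $Y$ and any $\delta>0$.
Theorem~\ref{thm:main} states that
\[
 \Dim_{FS}^{Y}(A_{p,a})>\dim_{FS}(X)-\delta
\]
for all primes $p$ outside a set with $\sum 1/p<\infty$, and all residues
$a$ other than the reductions of finitely many rationals. The exceptions
depend on $X$, $Y$ and $\delta$. The bound does not deteriorate with $p$,
and the oracle may contain $X$ and any finite collection of its A.P.
subsequences. For instance, let $X$ be normal and let $\alpha\in(0,1)$ be
irrational. Then $\Dim_{FS}^Y(A_{p,\lfloor\alpha p\rfloor})\to1$ outside a
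set of primes with convergent reciprocal sum. For every rational
$\alpha\in(0,1)$ there is a counterexample with $Y=X$.

We next consider complete dependence, for arbitrary differences. Say that
$a+d\Z$ \emph{reproduces} $X$ if $X$ and $A_{d,a}$ have strong dimension
zero relative to each other. Theorem~\ref{thm:classification} determines
exactly which families of progressions can all reproduce one normal
sequence. The answer is not decided by finite subfamilies. If a residue
$a_p$ is prescribed for every prime $p$, then any finitely many of the
progressions $a_p+p\Z$ reproduce some normal sequence. All of them do so
together only when they contain a common integer.

Finally, we show that none of the restrictions in Theorem~\ref{thm:main}
can be removed. Any set of primes with convergent reciprocal sum can be
exceptional, and so can any rational. If composite differences are
allowed, the bound can fail on a set of differences of upper density $1$.
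There is also a single normal sequence in which any two A.P. subsequences
with different common differences have (lower) dimension zero relative to
each other (Theorem~\ref{thm:lower}).

\section{Preliminaries}

Let $\N=\{0,1,\dots\}$ and $[n]=\{0,\dots,n-1\}$. We fix $b\ge2$ and
identify $\Sigma=[b]$ with the group $\Z/b\Z$. Entropies and $\log$ are
taken to base $b$. Every sequence is indexed by $\N$ and has a finite
alphabet. Oracles need not have alphabet $\Sigma$.

The product $U\times V$ has $n$th letter $(U[n],V[n])$, and an empty
product is a constant sequence. For $a\in[d]$ we put
$A^U_{d,a}[n]=U[dn+a]$, omitting the superscript when $U$ is the sequence
called $X$. A \emph{progression} is a set $P=a+d\Z$ with $a\in[d]$, and we
also write $A_P$ for $A_{d,a}$. The sequence of aligned $k$-blocks of $U$
is
\[
 U^{(k)}=A^U_{k,0}\times\dots\times A^U_{k,k-1}.
\]
We identify $(U^{(k)})^{(\ell)}$ with $U^{(k\ell)}$, and
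$(U\times V)^{(k)}$ with $U^{(k)}\times V^{(k)}$. A sequence
$X\in\Sigma^\infty$ is \emph{normal} if, for every $k$, each letter of
$X^{(k)}$ has frequency $b^{-k}$. It is classical that counting all
occurrences of words, aligned or not, gives the same notion.

Let $\widehat H_N(U\mid V)$ be the Shannon entropy of $U[n]$ given $V[n]$,
for $n$ uniform in $[N]$. Relative dimensions are defined in \cite{NPS}
through gamblers. We only use the following characterization, from
\cite[Section 4]{NPS} (see also \cite{Shen}). For $U\in\Sigma^\infty$,
\begin{equation}\label{eq:def}
\begin{split}
 \dim_{FS}^V(U)&=\inf_{\ell\ge1}\ \liminf_{N\to\infty}\
   \tfrac1\ell\widehat H_N(U^{(\ell)}\mid V^{(\ell)}),\\
 \Dim_{FS}^V(U)&=\inf_{\ell\ge1}\ \limsup_{N\to\infty}\
   \tfrac1\ell\widehat H_N(U^{(\ell)}\mid V^{(\ell)}).
\end{split}
\end{equation}
A constant oracle $V$ gives $\dim_{FS}(U)$ and $\Dim_{FS}(U)$.

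\begin{lemma}\label{lem:fano}
Let $U\in\Sigma^\infty$. Suppose that for every $\eps>0$ there are $\ell$
and a map $g$ such that the sequence $U'\in\Sigma^\infty$ given by
$U'^{(\ell)}[n]=g(V^{(\ell)}[n])$ differs from $U$ on a set of upper
density at most $\eps$. Then $\Dim_{FS}^V(U)=0$.
\end{lemma}
\begin{proof}
Put $\eta(t)=t-t\log t-(1-t)\log(1-t)$. Let $t_N$ be the fraction of the
first $\ell N$ positions at which $U$ and $U'$ differ. Apply Fano's
inequality to each position in a block. As $\eta$ is concave, this gives
$\widehat H_N(U^{(\ell)}\mid V^{(\ell)})\le\ell\,\eta(t_N)$. Since
$\eta(t)\to0$ as $t\to0$, the lemma follows from \eqref{eq:def}.
\end{proof}

Our examples start from one known sequence. Najnudel
\cite[Section 6]{Najnudel} considers a completely multiplicative function
whose values at the primes are independent uniform $b$th roots of unity.
He proves that almost surely every pattern of $k$ consecutive values has
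frequency $b^{-k}$. The case $b=2$ is due to Fish \cite{Fish}. In additive
notation, there is therefore a normal $\Lambda\in\Sigma^\infty$ with
\begin{equation}\label{eq:additive}
 \Lambda[mn]=\Lambda[m]+\Lambda[n]\qquad(m,n\ge1).
\end{equation}
We fix such a sequence and put $\Lambda[n]=0$ for $n\le0$. By Wall's
theorem, $n\mapsto\Lambda[vn-u]$ is normal for all integers $u$ and
$v\ge1$.

\section{Logarithmic block entropy rates}

Subsequences with different common differences read $X$ at different
scales. To compare them we use an average that does not depend on the
scale. Fix a nonprincipal ultrafilter $\mathcal U$ on $\N$, and for bounded
$f:\N\to\mathbb R$ put
\[
 L(f)=\lim_{N\to\mathcal U}\frac1{\ln N}\sum_{n=1}^N\frac{f(n)}n .
\]
The functional $L$ is linear and positive. By partial summation, $L(f)$
lies between the lower and upper limits of the ordinary averages of $f$.
For fixed $k$ we have
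$\sum_{n\le N}f(n)/n=\sum_{r\in[k]}\sum_{n\le N}f(kn+r)/(kn)+O(1)$, so
\begin{equation}\label{eq:dilation}
 L(f)=\frac1k\sum_{r\in[k]}L\big(n\mapsto f(kn+r)\big).
\end{equation}

Let $\pi_U$ be the distribution that gives the letter $u$ probability
$L(\mathbf 1_{\{n:\,U[n]=u\}})$. We write $H(U)$ for its entropy, and
$H(U\mid V)=H(U\times V)-H(V)$. By \eqref{eq:dilation}, $\pi_{U\times V}$
is the average over $r\in[k]$ of the distributions belonging to
$A^U_{k,r}\times A^V_{k,r}$. Conditional entropy is subadditive and
concave, so
\begin{equation}\label{eq:blocks}
 H(U^{(k)}\mid V^{(k)})\le\sum_{r\in[k]}H(A^U_{k,r}\mid A^V_{k,r})
 \le k\,H(U\mid V).
\end{equation}
Thus $H(U^{(\ell)}\mid V^{(\ell)})/\ell$ does not increase when $\ell$ is
replaced by a multiple.

\begin{definition}
The \emph{logarithmic entropy rate} of $U$ relative to $V$ is
\[
 h(U\mid V)=\inf_{\ell\ge1}\frac{H(U^{(\ell)}\mid V^{(\ell)})}{\ell}
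 =\lim_{j\to\infty}\frac{H(U^{(j!)}\mid V^{(j!)})}{j!}.
\]
For constant $V$ we write $h(U)$.
\end{definition}

Since $h$ is a limit of Shannon entropies, it satisfies the exact chain
rule $h(U\times V)=h(V)+h(U\mid V)$ and the usual linear entropy
inequalities. Also $h(U\mid V)=0$ if $U[n]$ is a fixed function of $V[n]$,
and
\begin{equation}\label{eq:scale}
 h(U^{(k)}\mid V^{(k)})=k\,h(U\mid V).
\end{equation}
The next lemma connects $h$ with dimension.

\begin{lemma}\label{lem:compare}
For $U\in\Sigma^\infty$ and any $V$, we have $\dim_{FS}(U)\le h(U)\le1$
and $h(U\mid V)\le\Dim_{FS}^V(U)$.
\end{lemma}
\begin{proof}
Clearly $h(U)\le1$. Put $W=U^{(\ell)}$ and let $\rho$ be a strictly
positive distribution on $\Sigma^\ell$. The average of $-\log\rho(W[n])$
over $[N]$ is at least $\widehat H_N(W)$. Hence
$-\sum_w\pi_W(w)\log\rho(w)\ge\ell\dim_{FS}(U)$. Letting $\rho\to\pi_W$
gives $H(U^{(\ell)})\ge\ell\dim_{FS}(U)$, which proves the first claim.

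For the second, it suffices to show that
$h(U\mid V)\le\limsup_N\widehat H_N(U\mid V)$ over arbitrary finite
alphabets. We can then apply this to $U^{(\ell)},V^{(\ell)}$ and use
\eqref{eq:scale}. Let $c$ be the size of the alphabet of $U\times V$. The
\emph{type} of a pair $(u,v)$ of words of length $m$ is the distribution
of $(u[i],v[i])$ for $i$ uniform in $[m]$. Let $\kappa(u,v)$ be the
entropy of the first coordinate given the second under this distribution.

There are at most $(m+1)^c$ types. Given $v$ and the type, there are at
most $b^{m\kappa}$ choices of $u$, because each has probability
$b^{-m\kappa}$ when its letters are drawn independently from the
conditional distributions of the type. Therefore
\[
 H(U^{(m)}\mid V^{(m)})\le c\log(m+1)
 +m\,L\big(n\mapsto\kappa(U^{(m)}[n],V^{(m)}[n])\big).
\]
By concavity, the average over $[N]$ of the function inside $L$ is at most
$\widehat H_{mN}(U\mid V)$. Divide by $m$ and let $m\to\infty$.
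\end{proof}

\section{A Wall-type theorem across prime common differences}

In this section $X\in\Sigma^\infty$ is arbitrary.

\begin{definition}
A set $T$ of primes is \emph{thin} if $\sum_{p\in T}1/p<\infty$. The
\emph{height} $\hgt(d,a)$ of a residue $a\in[d]$ is the least positive
integer $C$ such that $va\equiv u\pmod d$ for some integers $u,v$ with
$|u|\le C$ and $1\le v\le C$.
\end{definition}

For a prime $p>C$, the residues of height at most $C$ are the reductions
of a finite set of rationals that depends only on $C$.

We prove the lower bound in three steps. First, if $a$ has large height,
then for most $p$ the block sequences $A_{p,a}^{(q)}$, for several values
of $q$, have large joint entropy. Second, a counting argument turns this
into a statement about different primes. Third, a fixed oracle has finite
entropy, so it cannot be informative about too many of these subsequences.

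We begin with a periodic form of the dual Tur\'an--Kubilius inequality
\cite[Chapter 4]{Elliott}.

\begin{lemma}\label{lem:bessel}
Let $F$ be a set of primes dividing $M$, with a residue $a_p$ for each
$p\in F$. Let $f:[M]\to[0,1]$ have mean $\bar f$, and mean $\bar f_p$ on
the class of $a_p$ modulo $p$. Then
$\sum_{p\in F}(\bar f_p-\bar f)^2/p\le1$.
\end{lemma}
\begin{proof}
By the Chinese remainder theorem, the functions
$(p\mathbf 1_{a_p+p\Z}-1)/\sqrt{p-1}$ are orthonormal for the uniform
measure on $[M]$. Their inner products with $f$ are
$(\bar f_p-\bar f)/\sqrt{p-1}$. Apply Bessel's inequality.
\end{proof}

\begin{lemma}\label{lem:sampling}
Let $B$ be a nonempty finite set of positive integers with sum $Q$, and
let $\eps>0$. There are $C$ and a thin set $T$ such that
\begin{equation}\label{eq:sampling}
 h\Big(\prod_{q\in B}A_{p,a}^{(q)}\Big)\ge(h(X)-\eps)\,Q
\end{equation}
for all primes $p\notin T$ and all $a\in[p]$ with $\hgt(p,a)>C$.
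\end{lemma}
\begin{proof}
By the definition of $h$, applied to $\prod_{q\in B}X^{(q)}$, there is
$\ell$ such that $W=\prod_{q\in B}X^{(q\ell)}$ satisfies
$H(W)\le h(W)+\eps\ell/2$. Put $C=\ell(\max B)^2$. Let $F$ be a finite set
of primes, each having a residue $a_p$ of height greater than $C$ for
which \eqref{eq:sampling} fails. It suffices to show that
$\sum_{p\in F}1/p\le4|B|/\eps^2$.

Write $V_p=\prod_{q\in B}A_{p,a_p}^{(q)}$. Let $M$ be a sufficiently large
factorial. Then every $p\in F$ divides $M$ and satisfies
\begin{equation}\label{eq:small}
 H\big(V_p^{(\ell M/p)}\big)<(h(X)-\eps)\,Q\ell M/p .
\end{equation}
Draw a random letter of $W^{(M)}=\prod_{q\in B}X^{(q\ell M)}$ according to
$\pi_{W^{(M)}}$. Call its entries $x_{q,s}$, for $q\in B$ and
$s\in[q\ell M]$. Thus $x_{q,s}$ represents $X[q\ell Mn+s]$. For $t\in[M]$
let $w_{q,t}$ be the tuple of the $x_{q,s}$ with
$\lfloor s/(q\ell)\rfloor=t$. Put $w_t=(w_{q,t})_{q\in B}$ and
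$w_{<t}=(w_0,\dots,w_{t-1})$. Then $w_t$ represents $W[Mn+t]$. Writing $I$
for mutual information, we obtain from \eqref{eq:blocks} that
\[
 \sum_{t}I(w_t;w_{<t})=\sum_tH(w_t)-H(W^{(M)})
 \le M H(W)-M h(W)\le\eps\ell M/2 .
\]
Define $f_q(s)=H(x_{q,s}\mid w_{<t})\in[0,1]$, where
$t=\lfloor s/(q\ell)\rfloor$. We have
\[
 \sum_sf_q(s)\ge\sum_tH(w_{q,t}\mid w_{<t})
 \ge H(X^{(q\ell M)})-\sum_tI(w_t;w_{<t})
 \ge q\ell M\,h(X)-\eps\ell M/2 .
\]
So the mean $\bar f_q$ of $f_q$ is at least $h(X)-\eps/2$.

Fix $p\in F$. The letter of $V_p^{(\ell M/p)}$ consists of the entries
$x_{q,s}$ with $s\equiv a_p\pmod p$. We claim that no two of these belong
to the same $w_t$. Suppose that distinct entries $x_{q,s}$ and $x_{q',s'}$
do, with $q\le q'$. Then $|s/q-s'/q'|<\ell$. If $q<q'$, then
\[
 (q'-q)a_p\equiv q's-qs'\pmod p,\qquad |q's-qs'|<\ell qq'\le C .
\]
If $q=q'$, then $a_p<p\le|s-s'|<q\ell\le C$. In both cases
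$\hgt(p,a_p)\le C$, a contradiction.

Let $\bar f_{q,p}$ be the mean of $f_q$ on the class of $a_p$ modulo $p$.
Order the entries just considered by $t$. By the claim and the chain rule,
\[
 H\big(V_p^{(\ell M/p)}\big)\ge\sum_{q\in B}\ \sum_{s\equiv a_p\ (p)}f_q(s)
 =\sum_{q\in B}\frac{q\ell M}{p}\,\bar f_{q,p}.
\]
By \eqref{eq:small}, some $q$ has $\bar f_{q,p}<h(X)-\eps$. Hence
$\sum_{q\in B}(\bar f_{q,p}-\bar f_q)^2\ge\eps^2/4$. Divide by $p$, sum
over $F$, and apply Lemma~\ref{lem:bessel} to each $f_q$.
\end{proof}

\begin{lemma}\label{lem:counting}
Let $j\ge0$ and let $F_1,\dots,F_j$ be disjoint nonempty finite sets of
primes. For each of these primes fix $a_p\in[p]$ and write
$A_p=A_{p,a_p}$. Put $\lambda_i=\sum_{p\in F_i}1/p$. Choose
$p_1,\dots,p_j$ independently, with $p_i$ equal to $p\in F_i$ with
probability $1/(\lambda_ip)$. For every $\eps>0$ there are $C$ and a thin
set $T$ such that
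\[
 \E\,h(A_{r,a}\mid A_{p_1}\times\dots\times A_{p_j})
 \ge h(X)-\eps-\sum_{i=1}^j\frac1{\lambda_i}
\]
for all primes $r\notin T$ and all $a\in[r]$ with $\hgt(r,a)>C$.
\end{lemma}
\begin{proof}
Let $N$ be the product of all the primes in $F_1\cup\dots\cup F_j$. For
$\pp=(p_1,\dots,p_j)$ put $q(\pp)=N/(p_1\cdots p_j)$. These integers are
distinct. Their sum is $Q=N\lambda_1\cdots\lambda_j$, and $q(\pp)/Q$ is
the probability of $\pp$. Take $C$ and $T$ from Lemma~\ref{lem:sampling},
with $B$ the set of all $q(\pp)$.

Let $B'$ be the set of all integers $p_iq(\pp)$, and put
$S=\prod_{q\in B'}X^{(q)}$. The integer $p_iq(\pp)$ does not depend on
$p_i$. So, for fixed $i$, its distinct values add up to $Q/\lambda_i$, and
\[
 h(S)\le\sum_{q\in B'}q\le Q\sum_{i=1}^j\frac1{\lambda_i}.
\]
Each letter of $A_{p_i}^{(q(\pp))}$ is a fixed part of the corresponding
letter of $X^{(p_iq(\pp))}$, and hence of $S$. For $r$ and $a$ as in the
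statement, \eqref{eq:sampling} and \eqref{eq:scale} now give
\begin{align*}
 (h(X)-\eps)Q
 &\le h(S)+\sum_{\pp}h\big(A_{r,a}^{(q(\pp))}\mid S\big)\\
 &\le Q\sum_{i=1}^j\frac1{\lambda_i}
 +\sum_{\pp}q(\pp)\,h(A_{r,a}\mid A_{p_1}\times\dots\times A_{p_j}).
\end{align*}
Divide by $Q$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $X\in\Sigma^\infty$, let $Y$ be a sequence over any finite alphabet,
and let $\delta>0$. There are a constant $C$ and a thin set $T$ such that
\[
 \Dim_{FS}^Y(A_{p,a})>\dim_{FS}(X)-\delta
\]
for all primes $p\notin T$ and all $a\in[p]$ with $\hgt(p,a)>C$.
\end{theorem}
\begin{proof}
Let $E_C$ be the set of primes $p$ that have a residue $a$ with
$\hgt(p,a)>C$ and
\begin{equation}\label{eq:bad}
 h(A_{p,a}\mid Y)\le h(X)-\delta .
\end{equation}
By Lemma~\ref{lem:compare}, it suffices to show that some $E_C$ is thin.
Suppose that none is, and fix an integer $k>2h(Y)/\delta$.

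We choose disjoint finite sets of primes $F_1,\dots,F_k$ with
$\lambda_i\ge4k/\delta$, and residues $a_p$ satisfying \eqref{eq:bad}.
Suppose that $F_1,\dots,F_j$ and their residues have been chosen, where
$0\le j<k$. Take $C$ and $T$ from Lemma~\ref{lem:counting} with
$\eps=\delta/4$. The set $E_C\setminus(T\cup F_1\cup\dots\cup F_j)$ is not
thin, so it has a finite subset $F_{j+1}$ with
$\lambda_{j+1}\ge4k/\delta$. For $p\in F_{j+1}$, let $a_p$ witness that
$p\in E_C$. Averaging Lemma~\ref{lem:counting} over $p_{j+1}$ gives
\[
 \E\,h(A_{p_{j+1}}\mid A_{p_1}\times\dots\times A_{p_j})\ge h(X)-\delta/2 .
\]
Sum over $j$ and use the chain rule. Together with \eqref{eq:bad}, this
yields
\[
 k\big(h(X)-\delta/2\big)\le\E\,h(A_{p_1}\times\dots\times A_{p_k})
 \le h(Y)+k\big(h(X)-\delta\big),
\]
contrary to the choice of $k$.
\end{proof}

\begin{corollary}\label{cor:alpha}
Let $X$ be normal, let $Y$ be any oracle, and let $\alpha\in(0,1)$ be
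irrational. There is a thin set $T$ such that
$\Dim_{FS}^Y(A_{p,\lfloor\alpha p\rfloor})\to1$ as $p\to\infty$ through
the primes outside $T$.
\end{corollary}
\begin{proof}
If $\hgt(p,\lfloor\alpha p\rfloor)\le C$, then $v\alpha$ is within $2C/p$
of an integer for some $1\le v\le C$. For fixed $C$ this happens for only
finitely many $p$. By Theorem~\ref{thm:main}, the set $T_j$ of primes with
$\Dim_{FS}^Y(A_{p,\lfloor\alpha p\rfloor})\le1-1/j$ is therefore thin.
Delete finitely many elements of $T_j$ so that its reciprocal sum is at
most $2^{-j}$, and let $T$ be the union of the resulting sets.
\end{proof}

\section{Progressions that reproduce a normal sequence}

We now allow arbitrary common differences, and ask when the relative
strong dimensions can vanish.

Let $\Zhat$ be the inverse limit of the rings $\Z/M\Z$, with its Haar
probability measure. We identify the progression $a+d\Z$ with its closure
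$a+d\Zhat$. The measure of a finite Boolean combination of progressions is
then its density in $\Z$.

\begin{definition}
A progression $P$ \emph{reproduces} $X$ if
$\Dim_{FS}^X(A_P)=\Dim_{FS}^{A_P}(X)=0$. A rational $\theta$ is a
\emph{centre} of a progression $P$ with difference $d$ if
$P=\theta+d(\Z-\theta)$, that is, if $(1-d)\theta$ is an integer in $P$. A
family of progressions is \emph{sparse} if almost every $z\in\Zhat$ lies
in only finitely many of its members.
\end{definition}

Every integer in $P$ is a centre of $P$. A family is sparse exactly when,
for every $\eps>0$, one can delete finitely many members so that every
finite union of the others has density at most $\eps$. Progressions with
distinct prime differences are independent events. By the Borel--Cantelli
lemmas, they form a sparse family exactly when the primes form a thin set.

\subsection{Necessary conditions}

The following lemma says that a reproducing progression has to respect all
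the others locally.

\begin{lemma}\label{lem:local}
Let every member of a family $\mathcal F$ reproduce a normal sequence $X$,
and let $P\in\mathcal F$ have difference $d$. For almost every $z\in\Zhat$
there is an integer $k\in P$ such that $dz+k$ lies in every member of
$\mathcal F$ that contains $z$.
\end{lemma}
\begin{proof}
Write $U\preceq V$ if $h(U\mid V)=0$. This relation is transitive, and it
is preserved by taking products on the left. For a set $B\subseteq\Z$ with
period $M$, put $X_M^B=\prod_{a\in B\cap[M]}A_{M,a}$. Then
$(X_M^B)^{(m)}=X_{mM}^B$, and normality gives $h(X_M^B)=|B\cap[M]|$. For
two such sets,
\begin{equation}\label{eq:meet}
 U\preceq X_M^B\ \text{ and }\ U\preceq X_M^{B'}
 \quad\Longrightarrow\quad U\preceq X_M^{B\cap B'}.
\end{equation}
Indeed, by submodularity,
\[
 h(U\times X_M^{B\cap B'})\le h(X_M^B)+h(X_M^{B'})-h(X_M^{B\cup B'})
 =h(X_M^{B\cap B'}).
\]
Moreover, if $P'\in\mathcal F$ has difference $e$, then
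Lemma~\ref{lem:compare} and \eqref{eq:scale} give
\begin{equation}\label{eq:equiv}
 X^{(m)}\preceq X_{em}^{P'}\preceq X^{(m)}\qquad(m\ge1).
\end{equation}

Fix $\eps>0$. Since $X\preceq A_P\preceq X^{(d)}$, there is $\ell$ with
$H(X^{(\ell)}\mid X^{(d\ell)})\le\eps\ell$. Let
$\mathcal G\subseteq\mathcal F$ be finite, and let $M$ be a multiple of
$\ell$ and of all the differences in $\mathcal G$. If $P'\in\mathcal G$
has difference $e$, then \eqref{eq:equiv} gives
\[
 X_M^{P'}\preceq X^{(M/e)}\preceq X_{dM/e}^P\preceq X^{(dM/e)}
 \preceq X_{dM}^{P'}.
\]
Also $X^{(M)}\preceq X_{dM}^P$. For $i\in[M]$, let $B_i$ be the
intersection of $P$ with all members of $\mathcal G$ that contain $i$. By
\eqref{eq:meet},
\begin{equation}\label{eq:support}
 A_{M,i}\preceq X_{dM}^{B_i}.
\end{equation}

For $s\in[M/\ell]$, put $I_s=s\ell+[\ell]$, $J_s=sd\ell+[d\ell]$ and
$D_s=\{i\in I_s: B_i\cap J_s=\emptyset\}$. Define
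\[
 U_s=\prod_{i\in D_s}A_{M,i},\qquad
 V_s=\prod_{j\in J_s}A_{dM,j},\qquad
 V'_s=\prod_{j\in[dM]\setminus J_s}A_{dM,j}.
\]
By \eqref{eq:support}, $U_s\preceq V'_s$. Hence
$h(V_s\mid U_s)\ge h(V_s\mid V'_s)=h(V_s)$, where the equality uses
normality. The chain rule then gives $h(U_s\mid V_s)=h(U_s)=|D_s|$.
Applying \eqref{eq:blocks} with $M/\ell$ in place of $k$, we get
\[
 \eps M\ge\frac M\ell\,H(X^{(\ell)}\mid X^{(d\ell)})
 \ge\sum_sH\Big(\prod_{i\in I_s}A_{M,i}\Bigm|V_s\Big)
 \ge\sum_sh(U_s\mid V_s)=\sum_s|D_s| .
\]

If $i\in I_s\setminus D_s$, choose $j\in B_i\cap J_s$ and put $k=j-di$.
Then $k\in P$ and $|k|<d\ell$. For every $z\equiv i\pmod M$, the point
$dz+k$ lies in all members of $\mathcal G$ that contain $z$. So the set of
$z$ that admit an integer $k$ with these three properties has measure at
least $1-\eps$.

These sets decrease as $\mathcal G$ increases to the countable family
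$\mathcal F$, and $\ell$ does not depend on $\mathcal G$. A point of their
intersection has only finitely many candidates for $k$, so one of them
works for all of $\mathcal F$. As $\eps$ was arbitrary, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:necessary}
Let $\mathcal F$ be a family of progressions with differences at least
$2$, all of which reproduce a normal sequence $X$. Then its members
intersect pairwise. If $\mathcal F$ is not sparse, they have a common
centre.
\end{lemma}
\begin{proof}
Given $P,P'\in\mathcal F$, choose $z\in P'$ at which the conclusion of
Lemma~\ref{lem:local} holds for $P$. Then $dz+k\in P\cap P'$. In
particular, distinct members of $\mathcal F$ have distinct differences.

Suppose that $\mathcal F$ is not sparse. Choose a point $z$ that lies in
infinitely many members, and at which the conclusion of
Lemma~\ref{lem:local} holds for every $P\in\mathcal F$. Write $d_P$ for
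the difference of $P$, and $k_P$ for the integer provided. If $e$ is the
difference of a member containing $z$, then $(d_P-1)z+k_P\in e\Zhat$ for
every $P$. Eliminating $z$, we see that $e$ divides
\[
 (d_{P'}-1)k_P-(d_P-1)k_{P'}
\]
for all $P,P'\in\mathcal F$. There are infinitely many such $e$, so this
integer is zero. Thus $\theta=k_P/(1-d_P)$ does not depend on $P$. Since
$k_P\in P$, it is a common centre.
\end{proof}

\subsection{Constructions}

\begin{lemma}\label{lem:centre}
For every rational $\theta$ there is a normal sequence that is reproduced
by all progressions with centre $\theta$.
\end{lemma}
\begin{proof}
Write $\theta=u/v$ with $v\ge1$, and put $X[n]=\Lambda[vn-u]$. If
$P=a+d\Z$ has centre $\theta$, then $(1-d)\theta=a+dt$ for an integer $t$.
For large $n$, \eqref{eq:additive} gives
\[
 A_P[n+t]=X[dn+(1-d)\theta]=\Lambda[d(vn-u)]=\Lambda[d]+X[n].
\]
So, with finitely many exceptions, an aligned $\ell$-block of either
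sequence determines all but $|t|$ letters of the corresponding block of
the other, by a fixed rule. Lemma~\ref{lem:fano} applies in both
directions.
\end{proof}

A sparse family need not have a centre. In that case we rearrange the
letters of $\Lambda$ so that the multiples of each difference are moved
onto the prescribed progression.

\begin{lemma}\label{lem:sparse}
If $\mathcal F$ is sparse and its members intersect pairwise, then some
normal sequence is reproduced by every member of $\mathcal F$.
\end{lemma}
\begin{proof}
By the Chinese remainder theorem, any finitely many members have a common
integer. So Lemma~\ref{lem:centre} settles the finite case. Otherwise,
list the members as $P_1,P_2,\dots$, with differences $d_1,d_2,\dots$. For
every $j$, the tuple $(P_1,\dots,P_j)$ is a translate of
$(d_1\Z,\dots,d_j\Z)$. Choose $j_1<j_2<\cdots$ such that
$\bigcup_{i>j_t}P_i$ has measure at most $2^{-t}$, and put
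$M_t=d_1\cdots d_{j_t}$.

We construct permutations $\sigma_t$ of $\N$. Each permutes every aligned
$M_t$-block within itself, in the same way for all blocks, and satisfies
\begin{equation}\label{eq:types}
 n\in P_i\iff d_i\mid\sigma_t(n)\qquad(i\le j_t).
\end{equation}
For $\sigma_1$ we can take a cyclic shift of the block. Given $\sigma_t$,
put $\sigma_{t+1}(n)=\sigma_t(n)$ for those $n\in[M_{t+1}]$ such that
$n\notin P_i$ and $d_i\nmid\sigma_t(n)$ whenever $j_t<i\le j_{t+1}$. These
values satisfy \eqref{eq:types} at stage $t+1$. By the translation
property, at most a fraction $2^{1-t}$ of the block is left out. By the
same property, for every $S\subseteq\{1,\dots,j_{t+1}\}$, the number of
$n\in[M_{t+1}]$ with $\{i\le j_{t+1}:n\in P_i\}=S$ equals the number with
$\{i\le j_{t+1}:d_i\mid n\}=S$. The partial injection therefore extends to
a permutation of $[M_{t+1}]$ satisfying \eqref{eq:types}. Repeat it on
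every block.

Put $X_t[n]=\Lambda[\sigma_t(n)]$. Its aligned blocks of length $kM_t$ are
equidistributed for every $k$, so $X_t$ is normal. Let $i\le j_t$, and
write $d=d_i$ and $M=M_t$. The map
$\phi(n)=\sigma_t^{-1}(d\,\sigma_t(n))$ sends $mM+[M]$ bijectively onto
$P_i\cap(mdM+[dM])$, and $\phi(n+M)=\phi(n)+dM$. By \eqref{eq:additive},
\[
 X_t[\phi(n)]=\Lambda[d]+X_t[n]\qquad(n\ge M).
\]
Thus, after the first block, corresponding $M$-blocks of $X_t$ and
$A_{P_i}^{X_t}$ are related by a fixed bijection $g$ of $\Sigma^M$. This
bijection permutes positions and adds a constant, so it preserves Hamming
distance.

Finally, put $N_1=0$ and $N_t=tM_t$ for $t\ge2$. Define $X[n]=X_t[n]$ for
$N_t\le n<N_{t+1}$. For $s>t$, the permutations $\sigma_s$ and $\sigma_t$
differ on at most a fraction $2^{2-t}$ of each aligned $M_s$-block. The
interval $[N_s,N_{s+1})$ is a union of such blocks, and $M_s/N_s\to0$.
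Hence $X$ and $X_t$ differ on a set of upper density at most $2^{2-t}$. As
this holds for all $t$, the sequence $X$ is normal. The sequences
$A^X_{P_i}$ and $A^{X_t}_{P_i}$ differ on a set of upper density at most
$d_i2^{2-t}$. So $g$ and $g^{-1}$ convert between $X$ and $A^X_{P_i}$ with
errors of upper density at most $(d_i+1)2^{2-t}$. Since $t$ can be
arbitrarily large, Lemma~\ref{lem:fano} shows that $P_i$ reproduces $X$.
\end{proof}

Lemmas~\ref{lem:necessary}, \ref{lem:centre} and \ref{lem:sparse} together
prove the classification.

\begin{theorem}\label{thm:classification}
Let $\mathcal F$ be a family of progressions with differences at least
$2$. There is a normal sequence in $\Sigma^\infty$ that is reproduced by
every member of $\mathcal F$ if and only if at least one of the following
holds:
\begin{enumerate}
\item $\mathcal F$ is sparse and its members intersect pairwise;
\item the members of $\mathcal F$ have a common rational centre.
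\end{enumerate}
\end{theorem}

\begin{corollary}
Fix $a_p\in[p]$ for every prime $p$. There is a normal sequence reproduced
by all the progressions $a_p+p\Z$ if and only if they contain a common
integer.
\end{corollary}
\begin{proof}
The family is not sparse, and a centre of a progression with difference
$2$ is an integer. An integer is a centre of $P$ exactly when it lies in
$P$.
\end{proof}

\section{Tightness of the lower bound}

We first show that the restrictions on the progressions in
Theorem~\ref{thm:main} and Corollary~\ref{cor:alpha} are needed. In each
example $\dim_{FS}(X)=1$, while the relative strong dimension is $0$.

\begin{theorem}\label{thm:tight}
\leavevmode
\begin{enumerate}
\item For every thin set $T$ and any residues $a_p\in[p]$, there is a
normal $X$ with $\Dim_{FS}^X(A_{p,a_p})=0$ for all $p\in T$.
\item For all integers $u$ and $v\ge1$, there are a normal $X$ and an
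oracle $Y$ with $\Dim_{FS}^Y(A_{p,a})=0$ for all primes $p$ and all
$a\in[p]$ such that $va\equiv u\pmod p$.
\item For every rational $\alpha\in(0,1)$ there is a normal $X$ such that
the set of primes with $\Dim_{FS}^X(A_{p,\lfloor\alpha p\rfloor})=0$ is
not thin.
\item There are a normal $X$, a set $D$ of positive integers of upper
density $1$, and residues $a_d\in[d]$, such that $\hgt(d,a_d)>d^{1/6}$ and
$\Dim_{FS}^X(A_{d,a_d})=0$ for all $d\in D$.
\end{enumerate}
\end{theorem}
\begin{proof}
Statement 1 is a case of Lemma~\ref{lem:sparse}.

For statement 2, take $X[n]=\Lambda[vn-u]$ and $Y=\Lambda^{(v)}$. If
$va-u=cp$, then $A_{p,a}[n]=\Lambda[p]+\Lambda[vn+c]$ for large $n$. This
is a fixed function of $Y[n+\lfloor c/v\rfloor]$, so Lemma~\ref{lem:fano}
applies with long blocks.

For statement 3, let $v$ be the denominator of $\alpha$. If
$p\equiv1\pmod v$, then $\lfloor\alpha p\rfloor=(p-1)\alpha$, so
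$\lfloor\alpha p\rfloor+p\Z$ has centre $-\alpha$. By Dirichlet's theorem
these primes have divergent reciprocal sum. Apply Lemma~\ref{lem:centre}.

For statement 4, we use a theorem of Erd\H{o}s \cite{Erdos}: the density
of the integers that have a divisor in $(x,2x]$ tends to $0$ as
$x\to\infty$. We can therefore choose $x_j\ge1$ such that the integers
with a divisor in $(x_j,2^jx_j]$ have density at most $2^{-j}$. The set
$D_0$ of integers in these intervals has upper density $1$. Given
$z\in\Zhat$, let $a_d$ be its residue modulo $d$. The progressions
$a_d+d\Z$ with $d\in D_0$ intersect pairwise. They form a sparse family,
by translation invariance and the Borel--Cantelli lemma.

Now choose $z$ at random. A congruence $va_d\equiv u\pmod d$ has
probability at most $v/d$. Hence $\hgt(d,a_d)\le C$ has probability at
most $3C^3/d$. Let $D_1$ be the set of $d$ with $\hgt(d,a_d)\le d^{1/6}$.
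Then
\[
 \E\sum_{d\in D_1}d^{-2/3}\le3\sum_{d\ge1}d^{-7/6}<\infty .
\]
So we can fix $z$ for which $D_1$ has density zero. Put
$D=D_0\setminus D_1$ and apply Lemma~\ref{lem:sparse}.
\end{proof}

It remains to show that strong dimension cannot be replaced by dimension.
The next example does this for all progressions at once. Taking $e=1$
gives the oracle $Y=X$.

\begin{theorem}\label{thm:lower}
There is a normal $X\in\Sigma^\infty$ such that
$\dim_{FS}^{A_{e,c}}(A_{d,a})=0$ for all positive integers $d\ne e$, all
$a\in[d]$ and all $c\in[e]$.
\end{theorem}
\begin{proof}
Consider a quadruple $(d,a,e,c)$ with $d<e$. Put $v=e-d$, $u=ea-dc$ and
$X'[n]=\Lambda[vn-u]$. We have
\[
 v(dn+a)-u=d(vn+c-a),\qquad v(en+c)-u=e(vn+c-a).
\]
So the normal sequence $X'$ satisfies, for all large $n$,
\begin{equation}\label{eq:pair}
 X'[en+c]-X'[dn+a]=\Lambda[e]-\Lambda[d].
\end{equation}
List the quadruples so that each occurs infinitely often, and let $X_t$ be
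the sequence $X'$ belonging to the $t$th one. Choose $0=N_1<N_2<\cdots$
with $N_{t+1}\ge tN_t$. For $t\ge2$ we also require that, in every prefix
of $X_t$ of length at least $N_t$, each word $w$ with $|w|\le t$ has
frequency within $1/t$ of $b^{-|w|}$. Put $X[n]=X_t[n]$ for
$N_t\le n<N_{t+1}$.

Fix a word $w$, and let $\#(U,N)$ count its occurrences in the first $N$
letters of $U$. For $N_t\le N<N_{t+1}$ and $t\to\infty$,
\[
 \#(X,N)=\#(X_{t-1},N_t)+\#(X_t,N)-\#(X_t,N_t)+O(N_{t-1}+|w|)
 =b^{-|w|}N+o(N).
\]
Thus $X$ is normal.

Now fix a quadruple and let $t$ run through its occurrences in the list.
Put $K_t=\lfloor N_{t+1}/e\rfloor$. The sequence $X$ satisfies
\eqref{eq:pair} for all but $N_t+O(1)=o(K_t)$ values of $n\in[K_t]$. By
Fano's inequality, both $\widehat H_{K_t}(A_{d,a}\mid A_{e,c})$ and
$\widehat H_{K_t}(A_{e,c}\mid A_{d,a})$ tend to $0$. Take $\ell=1$ in
\eqref{eq:def}.
\end{proof}

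For this $X$, the relative dimension of two distinct A.P. subsequences is
$1$ when their common differences agree, by \cite{NPS}, and is $0$ in
every other case.

\section{Relation to multiplicative functions and digit dependencies}

The examples of \cite{BCH,ABC,Fish,Najnudel} all have a common centre, and
Lemma~\ref{lem:centre} only reindexes the last two. Hendriks, Dannenberg,
Endrullis, Dow and Klop \cite{HDEDK} study the progressions along which a
sequence equals itself up to an additive constant.
Theorem~\ref{thm:classification} assumes normality, but permits any
dependence that has relative strong dimension zero. It shows that, for a
family that is not sparse, this extra freedom yields no families beyond
those given by shifted multiplicative functions.

Several ingredients have classical models. Logarithmic averaging, and the
use of a finite amount of entropy to control an exceptional set of primes,
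come from Tao's entropy decrement argument \cite{Tao}. Averaging over prime
factors with weights $1/p$, as in Lemma~\ref{lem:counting}, is the device
behind the Daboussi--K\'atai criterion \cite{Katai}. The treatment of
well-separated entries in Lemma~\ref{lem:sampling} is a finite form of the
Pinsker--Rokhlin--Sinai theory of the remote past of a stationary process.
The permutations in Lemma~\ref{lem:sparse} are a periodic version of
Hopf's equivalence of sets of equal measure.

The constant $C$ in Theorem~\ref{thm:main} must depend on the sequences,
by statement 2 of Theorem~\ref{thm:tight}. We do not know whether the
\emph{number} of rationals that have to be excluded can be bounded in
terms of $\delta$ alone.

\begin{thebibliography}{99}

\bibitem{ABC}
C.~Aistleitner, V.~Becher and O.~Carton.
Normal numbers with digit dependencies.
\emph{Trans. Amer. Math. Soc.} 372, 2019. arXiv:1804.02844.

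\bibitem{BCH}
V.~Becher, O.~Carton and P.~A. Heiber.
Finite-state independence.
\emph{Theory Comput. Syst.} 62, 2018. arXiv:1611.03921.

\bibitem{BHV}
C.~Bourke, J.~M. Hitchcock and N.~V. Vinodchandran.
Entropy rates and finite-state dimension.
\emph{Theoret. Comput. Sci.} 349:392--406, 2005.

\bibitem{DLLM}
J.~J. Dai, J.~I. Lathrop, J.~H. Lutz and E.~Mayordomo.
Finite-state dimension.
\emph{Theoret. Comput. Sci.} 310:1--33, 2004.

\bibitem{Elliott}
P.~D.~T.~A. Elliott.
\emph{Probabilistic Number Theory I}. Springer, 1979.

\bibitem{Erdos}
P.~Erd\H{o}s.
Note on sequences of integers no one of which is divisible by any other.
\emph{J. London Math. Soc.} 10:126--128, 1935.

\bibitem{Fish}
A.~Fish.
Random Liouville functions and normal sets.
\emph{Acta Arith.} 120, 2005.

\bibitem{HDEDK}
D.~Hendriks, F.~G.~W. Dannenberg, J.~Endrullis, M.~Dow and J.~W. Klop.
Arithmetic self-similarity of infinite sequences.
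arXiv:1201.3786, 2012.

\bibitem{Katai}
I.~K\'atai.
A remark on a theorem of H.~Daboussi.
\emph{Acta Math. Hungar.} 47, 1986.

\bibitem{Najnudel}
J.~Najnudel.
On consecutive values of random completely multiplicative functions.
\emph{Electron. J. Probab.} 25, 2020. arXiv:1702.01470.

\bibitem{NPS}
S.~Nandakumar, S.~Pulari and Akhil S.
Finite-state relative dimension, dimensions of A.~P. subsequences and a
finite-state van Lambalgen's theorem.
arXiv:2305.06570, 2023.

\bibitem{Shen}
A.~Shen.
Conditional normality and finite-state dimensions revisited.
arXiv:2403.01534, 2024.

\bibitem{Tao}
T.~Tao.
The logarithmically averaged Chowla and Elliott conjectures for two-point
correlations.
\emph{Forum Math. Pi} 4, 2016.

\bibitem{Wall}
D.~D. Wall.
\emph{Normal Numbers}. PhD thesis, University of California, Berkeley,
1950.

\end{thebibliography}

\end{document}
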